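# A Short Proof of the Global Convergence Bounds for STOPS

Claude

*Autonomous unpublished manuscript*

Xu, Lyu, Pan, Jiang and Liu [1] bound the optimality gap of the risk-averse algorithm STOPS, once for neural PPO and once for neural NPG. We derive both bounds from a single deterministic inequality (Theorem 1). The proof is short because their error terms contain a summand $\mathcal O(\Upsilon)$ that does not tend to zero. We therefore also prove a version in which every error vanishes (Theorem 2). That version needs a two-sided form of one assumption of [1].

## 1 Notation

- The MDP is $(\mathcal S,\mathcal A,\mathcal P,r,\gamma)$, with finite $\mathcal A$ and initial distribution $\mu_0$. A pair $x=(s,a)$ is a vector in $\mathbb R^d$ with $\|x\|_2\le1$.
- $\nu_\pi$ and $\sigma_\pi=\nu_\pi\otimes\pi$ are the normalized occupancy measures. They satisfy
$$\nu_\pi=(1-\gamma)\mu_0+\gamma\,\sigma_\pi\mathcal P.\tag{1}$$
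- $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ refer to $L^2(\rho)$. At a fixed state, $\langle\cdot,\cdot\rangle$ and $|\cdot|_\infty$ are the inner product and maximum norm over actions.
- The mean reward is $y_\pi=\mathbb E_{\sigma_\pi}r=(1-\gamma)J(\pi)$. The objective is $J_\lambda(\pi)=y_\pi-\lambda\operatorname{Var}_{\sigma_\pi}r$, where $\lambda\ge0$, and $\pi^*$ maximizes it. A star refers to $\pi^*$, and a subscript $k$ to the iterate $\pi_k$.
- For $y$ between $\inf r$ and $\sup r$, the augmented reward is $\tilde r_y=r-\lambda r^2+2\lambda yr$, and
$$J^y_\lambda(\pi)=\mathbb E_{\sigma_\pi}\tilde r_y-\lambda y^2=J_\lambda(\pi)-\lambda(y-y_\pi)^2.\tag{2}$$
 As in the estimates of [1], $r_{\max}$ bounds both $|r|$ and $|\tilde r_y|$.
- $\tilde Q_{\pi,y}$ is the bounded solution of $Q=(1-\gamma)\tilde r_y+\gamma\mathcal P^\pi Q$, where $\mathcal P^\pi$ is the transition operator on pairs. This is the normalization of [2, 3], and it gives $|\tilde Q_{\pi,y}|\le r_{\max}$.
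- The network is $f_\theta(x)=m^{-1/2}\sum_{v=1}^m b_v\max\{\theta_v^\top x,0\}=\phi_\theta(x)^\top\theta$. The $v$-th block of $\phi_\theta(x)$ is $m^{-1/2}b_v\mathbb 1\{\theta_v^\top x>0\}x$, so $\|\phi_\theta\|_2\le1$.
- The initial weights $\Theta_v\sim\mu=\mathcal N(0,I_d/d)$ and the uniform signs $b_v$ are independent. We write $f_0=f_\Theta$ and $\ell_\omega=\phi_\Theta^\top\omega$. The parameter space $\mathcal D$ is the ball of radius $\Upsilon\ge1$ about $\Theta$.
- $\mathcal O(\cdot)$ hides factors depending only on $\gamma$ and on the constants $\beta_0$ and $c$ below.

## 2 Algorithm Details

Set $\eta=1/\sqrt K$ for NPG. For PPO, whose KL penalty is $\beta=\beta_0\sqrt K$, set $\eta=1/\beta$. STOPS uses the actor updates of Liu et al. [2] and Wang et al. [3]. With their temperature schedules, both variants have
$$\pi_k\propto e^{h_k},\qquad h_k=(k-1)\eta f_{\theta_k},\qquad\theta_k\in\mathcal D.$$

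**Algorithm 1 (STOPS).** Start from $\theta_1=\Theta$. For $k=1,\dots,K$:

1. Draw $T$ independent pairs from $\sigma_k$, and let $\hat y_k$ be their mean reward.
2. Set $\omega_k=\mathrm{Fit}(\sigma_k,(1-\gamma)\tilde r_{\hat y_k},\gamma)$.
3. **PPO:** set $\theta_{k+1}=\mathrm{Fit}(\nu_k\otimes p_k,g_k,0)$, where $g_k=((k-1)f_{\theta_k}+f_{\omega_k})/k$.

 **NPG:** set $\theta_{k+1}=((k-1)\theta_k+\delta_k)/k$, where $\delta_k$ minimizes $\|\hat R_k\|_2$ over $\mathcal D$.

**Algorithm 2 ($\mathrm{Fit}(\rho,z,\bar\gamma)$).** Let $w_1=\Theta$ and $\eta_{\rm TD}=\min\{\frac{1-\gamma}{3(1+\gamma)^2},K_{\rm TD}^{-1/2}\}$. For $t=1,\dots,K_{\rm TD}$, draw a fresh $x\sim\rho$ and its successor $x'$ under $\pi_k$, and set
$$D_t=f_{w_t}(x)-z(x)-\bar\gamma f_{w_t}(x'),\qquad w_{t+1}=\Pi_{\mathcal D}\big(w_t-\eta_{\rm TD}D_t\phi_{w_t}(x)\big).$$
Return the average of $w_1,\dots,w_{K_{\rm TD}}$.

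In the PPO step, the sampling policy $p_k$ is $\pi_k$ in [1] and uniform in [2]. We allow either. In the NPG step, $\hat R_k$ is the batch estimate of
$$R_k(w)=\mathbb E_{\sigma_k}\big[\bar\phi_k(\bar\phi_k^\top w-f_{\omega_k})\big],\qquad\bar\phi_k=\phi_{\theta_k}-\mathbb E_{a\sim\pi_k}\phi_{\theta_k}.$$
This is the residual $\hat Fw-\tau_k\hat\nabla\tilde J$ of [1], with the common factor $\tau_k^2$ cancelled.

## 3 Theoretical Analysis Details

### 3.1 Overview

The quantity to be bounded is $\Delta_k=J^{y^*}_\lambda(\pi^*)-J^{\hat y_k}_\lambda(\pi_k)$. By (2), it dominates $J_\lambda(\pi^*)-J_\lambda(\pi_k)$. Put $U=2\mathbb E_{\nu^*}|f_0|_\infty^2+2\Upsilon^2$ and
$$C_*=\begin{cases}\beta_0\log|\mathcal A|+U/\beta_0&\text{(PPO)},\\ \log|\mathcal A|+9\Upsilon^2+r_{\max}^2&\text{(NPG)},\end{cases}\qquad Y_K=\frac1K\sum_{k=1}^K\frac{2c_3r_{\max}(1-\gamma)\lambda}{\sqrt k},$$
where $c_3$ is the constant in Assumption 5 below.

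We take the two main theorems of [1] in the form reached at the end of their proofs in its appendix. They assert that, with probability $1-\delta$,
$$\min_{k\le K}\Delta_k\le\frac1{1-\gamma}\Big(\frac{C_*}{\sqrt K}+\mathrm{Err}\Big)+Y_K.\tag{3}$$
Here $\mathrm{Err}$ is a sum of nonnegative terms, built in part from the network error bound
$$\mathcal E=\mathcal O\Big(\Upsilon^3m^{-1/2}\log\tfrac1\delta+\Upsilon^{5/2}m^{-1/4}\sqrt{\log\tfrac1\delta}+\Upsilon r_{\max}^2m^{-1/4}+\Upsilon^2K_{\rm TD}^{-1/2}+\Upsilon\Big).$$
For NPG, one of the terms is $c_0\mathcal E$, where $c_0\ge1$ is the concentrability constant. For PPO, one of them is $\beta_0K^{-1/2}\sum_k\varepsilon'_k$, where $\varepsilon_k'=|\mathcal A|(k\eta)^2\mathcal E^2$.

The analysis in [1] passes through fifteen lemmas, six of them quoted from other papers. Ours has the following structure.

- Lemmas 1–3 give Theorem 1, and hence (3) for both algorithms (Section 3.4).
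- Two network estimates, Lemmas 4 and 5, then give Theorem 2 (Sections 3.5–3.7).

Theorem 1 uses only Hoeffding's lemma from outside. Theorem 2 also uses Hoeffding's inequality and standard VC bounds.

### 3.2 Assumptions

**Assumption 1 (Action-value function class).** Every $\tilde Q_{\pi,y}$ has the form
$$f_0(x)+\int\mathbb 1\{w^\top x>0\}\,x^\top\iota(w)\,d\mu(w),\qquad\|\iota(w)\|_\infty\le\Upsilon/\sqrt d.$$

This is the function-class assumption of [1], where the dependence on $y$ is left implicit. Since it involves $f_0$, we treat it as a condition on the realized initialization. All expectations over samples are conditional on that initialization.

The remaining assumptions are needed only for Theorem 2.

**Assumption 2 (Regularity).** We have $d\ge3$, and $\sigma_\pi\{|w^\top x|\le u\}\le cu$ for all policies $\pi$, unit vectors $w$ and $u>0$.

**Assumption 3 (Concentrability).** Both $\|d\sigma^*/d\sigma_k\|_{\sigma_k}$ and $\|d\nu^*/d\nu_k\|_{\nu_k}$ are at most $c_0$.

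**Assumption 4 (Variance, NPG only).** The noise $\xi_k=\hat R_k-R_k$ satisfies $\mathbb E\|\xi_k(w)\|_2^2\le\sigma_\xi^2/T$ for $w=\delta_k$ and $w=\omega_k$.

**Assumption 5 (Mean reward).** $|J(\pi^*)-J(\pi_k)|\le c_3/\sqrt k$.

Assumptions 2–4 come from [1, 3]. The condition $d\ge3$ is implicit in [1], whose linearization constant involves $\mathbb E_\mu\|w\|_2^{-2}$.

Assumption 5 appears in [1] without the absolute value. That form does not force convergence even with exact updates, as the following tabular example shows.

Let the states be i.i.d., equal to $1$ with probability $3/4$ and to $0$ otherwise. Two of three actions pay $1$ in state $1$, and all other rewards are $0$. For $\lambda=8$ we have $J_\lambda(\pi)=8y_\pi^2-7y_\pi$ with $y_\pi\in[0,3/4]$, so $y^*=0$.

The uniform policy has $y_1=1/2$, and a paying action has augmented reward $16y-7>0$ whenever $y\ge1/2$. The exact updates $h_{k+1}=h_k+\eta\tilde Q_{\pi_k,y_k}$ therefore keep $y_k\ge1/2$. Thus $J(\pi^*)-J(\pi_k)<0$ for every $k$, while the gap stays at least $3/4$. See [4] for local convergence of related alternating schemes.

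### 3.3 Main Results

**Theorem 1 (The bounds of Xu et al.).** Under Assumption 1, every run of STOPS with PPO or NPG satisfies
$$\Delta_K\le\frac1{1-\gamma}\Big(\frac{C_*}{\sqrt K}+8\Upsilon\Big).$$
In particular, (3) holds.

The proof works for any $\theta_K\in\mathcal D$, so (3) does not by itself show that training helps. The next theorem does.

**Theorem 2 (Vanishing errors).** For $\delta\in(0,1)$ there are quantities
$$\kappa=\mathcal O\big(\Upsilon^{3/2}m^{-1/4}\log^{1/4}(3/\delta)\big),\qquad\zeta=\mathcal O\big(\kappa+(\Upsilon+r_{\max})K_{\rm TD}^{-1/4}\big)$$
and a set of initializations of probability at least $1-\delta$ on which Assumptions 1–5 imply
$$\frac1K\sum_{k=1}^K\mathbb E\Delta_k\le\frac1{1-\gamma}\Big(\frac{C_*}{\sqrt K}+c_0\,\mathrm{err}\Big)+Y_K+\frac{\lambda r_{\max}^2}T.$$
Here
$$\mathrm{err}=\begin{cases}\zeta+(K+1)\sqrt N\,\zeta&\text{(PPO, with all }p_k(a|s)\ge1/N),\\ \zeta+4\kappa+\sqrt{8\Upsilon\kappa}+2\sqrt{\Upsilon\sigma_\xi}\,T^{-1/4}&\text{(NPG)}.\end{cases}$$

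For uniform $p_k$ one has $N=|\mathcal A|$. For $p_k=\pi_k$ we have only the much larger value $N=|\mathcal A|e^{2K\eta(r_{\max}+2\Upsilon)}$, which follows from (4) below. The NPG error, unlike the one in [1], does not grow with $K$. The final term is the sampling variance of $\hat y_k$, which [1] omits.

### 3.4 Proof of Theorem 1

Cauchy–Schwarz and Assumption 1 give, at every $x$ and for every $\theta\in\mathcal D$,
$$|f_\theta-f_0|\le\Upsilon,\qquad|\tilde Q_{\pi,y}-f_0|\le\Upsilon,\qquad\text{and hence}\quad|f_\theta|\le B:=r_{\max}+2\Upsilon.\tag{4}$$
Write $Q_k=\tilde Q_{\pi_k,\hat y_k}$ and $\mathcal L_k(u)=\mathbb E_{\nu^*}\langle\pi^*-\pi_k,u\rangle$. We begin with the identity of Kakade and Langford [5], combined with (2) as in [1].

**Lemma 1 (Performance difference).**
$$(1-\gamma)\Delta_k=\mathcal L_k(Q_k)+(1-\gamma)\lambda(y^*-\hat y_k)^2.$$

*Proof.* Let $V=\langle\pi_k,Q_k\rangle$, so that $(1-\gamma)\tilde r_{\hat y_k}=Q_k-\gamma\mathcal PV$. By (1), every policy $\pi$ satisfies
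$$(1-\gamma)\mathbb E_{\sigma_\pi}\tilde r_{\hat y_k}=\mathbb E_{\sigma_\pi}[Q_k-V]+(1-\gamma)\mathbb E_{\mu_0}V.$$
Subtracting the case $\pi=\pi_k$ from the case $\pi=\pi^*$ gives $(1-\gamma)\big(J_\lambda^{\hat y_k}(\pi^*)-J_\lambda^{\hat y_k}(\pi_k)\big)=\mathcal L_k(Q_k)$. Now apply (2) to $\pi^*$. ∎

The function class alone controls the second term.

**Lemma 2 (Auxiliary variable).** $(1-\gamma)\lambda(y^*-\hat y_k)^2\le4\Upsilon$.

*Proof.* The function $G=\tilde Q_{\pi_k,y^*}-Q_k$ satisfies $|G|\le2\Upsilon$ by (4). Subtracting the two Bellman equations gives
$$2(1-\gamma)\lambda(y^*-\hat y_k)\,r=G-\gamma\mathcal P^{\pi_k}G.$$
The right side is at most $4\Upsilon$ in absolute value, and $|y^*-\hat y_k|\le2\sup|r|$. ∎

For the first term we use the classical potential argument for exponential weights [6], applied to MDPs in [7, 8].

**Lemma 3 (Exponential weights).** In $\mathbb R^{\mathcal A}$, let $H_1=0$ and $H_{k+1}=H_k+\eta(q_k+e_k)$, and let $P_k\propto e^{H_k}$. Every distribution $P$ on $\mathcal A$ satisfies
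$$\frac1K\sum_{k=1}^K\langle P-P_k,q_k\rangle\le\frac{\log|\mathcal A|}{\eta K}+\frac1K\sum_{k=1}^K\Big(\frac\eta2|q_k|_\infty^2+2|e_k|_\infty\Big).$$

*Proof.* Let $\Phi_k=\log\sum_ae^{H_k(a)}$. Hoeffding's lemma states that $\log\mathbb Ee^X\le\mathbb EX+b^2/2$ when $|X|\le b$. Therefore
$$\Phi_{k+1}-\Phi_k=\log\langle P_k,e^{\eta(q_k+e_k)}\rangle\le\eta\langle P_k,q_k\rangle+\tfrac{\eta^2}2|q_k|_\infty^2+\eta|e_k|_\infty.$$
Sum over $k$, and use $\Phi_1=\log|\mathcal A|$ together with
$$\Phi_{K+1}\ge\langle P,H_{K+1}\rangle\ge\eta\sum_k\big(\langle P,q_k\rangle-|e_k|_\infty\big).\qquad∎$$

*Proof of Theorem 1.* Let $f=f_{\theta_K}$. At each state, apply Lemma 3 with $P=\pi^*$, $q_k=f$ and $e_k=0$ for all $k$. Then $P_K=\pi_K$.

The mean of $f$ under the distribution proportional to $e^{tf}$ is nondecreasing in $t$, since its derivative is a variance. Thus $\langle P_k,f\rangle\le\langle\pi_K,f\rangle$ for all $k\le K$, and
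$$\mathcal L_K(f)\le\frac{\log|\mathcal A|}{\eta K}+\frac\eta2\mathbb E_{\nu^*}|f|_\infty^2\le\frac{C_*}{\sqrt K}.$$
The last step uses (4), which gives $\mathbb E_{\nu^*}|f|_\infty^2\le U$ for PPO and $\frac12|f|_\infty^2\le r_{\max}^2+4\Upsilon^2$ for NPG.

Also $|Q_K-f|\le2\Upsilon$ by (4), so $\mathcal L_K(Q_K)\le\mathcal L_K(f)+4\Upsilon$. Lemmas 1 and 2 now give the stated inequality.

To obtain (3), take the constant in $\mathcal E$ to be at least $\max\{8,24\beta_0\}$. For NPG, $\mathrm{Err}\ge c_0\mathcal E\ge8\Upsilon$. For PPO, $\sum_kk^2\ge K^3/3$ gives
$$\mathrm{Err}\ge\frac{K^{3/2}\mathcal E^2}{3\beta_0}\ge\frac{\mathcal E}{3\beta_0}\ge8\Upsilon.\qquad∎$$

### 3.5 Proof of Theorem 2

We replace the crude bounds (4) by two estimates, proved in Sections 3.6 and 3.7.

**Lemma 4 (Linearization).** For all $\theta,\omega\in\mathcal D$, we have $|\phi_\theta^\top\omega-f_0|\le2\Upsilon$ pointwise. Under Assumption 2, with probability at least $1-\delta$, the following hold simultaneously for all $\rho=\nu_\pi\otimes p$, where $\pi$ and $p$ are policies.

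1. $\|\phi_\theta^\top\omega-\ell_\omega\|_\rho\le\kappa$ for all $\theta,\omega\in\mathcal D$. In particular, $\|f_\omega-\ell_\omega\|_\rho\le\kappa$.
2. Every $Q$ of the form in Assumption 1 satisfies $\|Q-\ell_\omega\|_\rho\le\kappa$ for some $\omega\in\mathcal D$.

**Lemma 5 (Evaluation and improvement errors).** On that event, under Assumption 1, $\mathbb E\|f_{\omega_k}-Q_k\|_{\sigma_k}\le\zeta$. For PPO, also $\mathbb E\|f_{\theta_{k+1}}-g_k\|_{\nu_k\otimes p_k}\le\zeta$.

*Proof of Theorem 2.* Given $\pi_k$, the estimate $\hat y_k$ has mean $y_k$ and variance at most $r_{\max}^2/T$. Assumption 5 and $|y^*-y_k|\le2r_{\max}$ yield
$$\frac\lambda K\sum_k\mathbb E(y^*-\hat y_k)^2\le Y_K+\frac{\lambda r_{\max}^2}T.$$
By Lemma 1, it remains to bound the average of $\mathbb E\mathcal L_k(Q_k)$ by $C_*/\sqrt K+c_0\,\mathrm{err}$.

We have $\mathcal L_k(u)=\mathbb E_{\sigma^*}[u-\langle\pi_k,u\rangle]$, and subtracting a conditional mean is a contraction in $L^2(\sigma_k)$. Assumption 3 therefore gives
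$$|\mathcal L_k(u)|\le c_0\|u\|_{\sigma_k}.\tag{5}$$
By Lemma 5, replacing $Q_k$ with $f_{\omega_k}$ costs at most $c_0\zeta$. This is the first term of $\mathrm{err}$ in both cases.

**PPO.** The logits $h_k$ satisfy the recursion of Lemma 3 with $q_k=f_{\omega_k}$ and $e_k=k(f_{\theta_{k+1}}-g_k)$. We have $\mathbb E_{\nu^*}|q_k|_\infty^2\le U$. Since $|e_k|_\infty^2\le N\langle p_k,e_k^2\rangle$, Assumption 3 and Lemma 5 give
$$\mathbb E\,\mathbb E_{\nu^*}|e_k|_\infty\le c_0\sqrt N\,k\zeta.$$
Integrating Lemma 3 against $\nu^*$ proves the claim.

**NPG.** Take $e_k=0$ and $q_k=(h_{k+1}-h_k)/\eta$. The network is positively homogeneous in its weights, and $\phi_\theta$ is unchanged by positive scaling of $\theta$. Hence
$$q_k=f_{(k-1)\theta_k+\delta_k}-f_{(k-1)\theta_k}=\int_0^1\phi_{\theta(t)}^\top\delta_k\,dt,\qquad\theta(t)=\frac{(k-1)\theta_k+t\delta_k}{k-1+t}\in\mathcal D.$$
Lemma 4 and (4) give $\|q_k-\ell_{\delta_k}\|_{\sigma_k}\le\kappa$ and $|q_k|\le r_{\max}+3\Upsilon$. Thus $\frac12|q_k|_\infty^2\le r_{\max}^2+9\Upsilon^2$, and Lemma 3 bounds the average of $\mathcal L_k(q_k)$ by $C_*/\sqrt K$.

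It remains to compare $q_k$ with $f_{\omega_k}$. Put $v=\delta_k-\omega_k$. Four uses of Lemma 4(1) give $\|q_k-f_{\omega_k}-\phi_{\theta_k}^\top v\|_{\sigma_k}\le4\kappa$. Since $\mathcal L_k$ vanishes on functions of the state alone, (5) yields
$$|\mathcal L_k(f_{\omega_k}-q_k)|\le c_0\big(4\kappa+\|\bar\phi_k^\top v\|_{\sigma_k}\big).\tag{6}$$

We bound the last norm by comparing residuals, as in [3]. Because $\bar\phi_k$ is centered at each state and $\mathbb E_{\sigma_k}\|\bar\phi_k\|_2^2\le1$,
$$\|R_k(\omega_k)\|_2=\big\|\mathbb E_{\sigma_k}[\bar\phi_k(\phi_{\theta_k}^\top\omega_k-f_{\omega_k})]\big\|_2\le2\kappa.$$
The choice of $\delta_k$ gives $\|\hat R_k(\delta_k)\|_2\le\|\hat R_k(\omega_k)\|_2$. Consequently
$$\|\bar\phi_k^\top v\|_{\sigma_k}^2=v^\top\big(R_k(\delta_k)-R_k(\omega_k)\big)\le2\Upsilon\big(4\kappa+\|\xi_k(\delta_k)\|_2+\|\xi_k(\omega_k)\|_2\big).$$
By Assumption 4, the expectation is at most $8\Upsilon\kappa+4\Upsilon\sigma_\xi/\sqrt T$. Jensen's inequality and (6) finish the proof. ∎

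### 3.6 Proof of Lemma 4

Part 1 uses the sign-change count of [1, 2, 9]. Part 2 must hold uniformly, because $\pi_k$ depends on the initialization. We prove it by duality. Related uniform approximation results and duality arguments appear in [10, 11].

*Two consequences of regularity.* Let $E=\{|w^\top x|\le u\}$ with $\|w\|_2=1$, and let $S_E$ be the set of states that have an action in $E$. Let $\pi'$ choose such an action on $S_E$ and agree with $\pi$ elsewhere. The first hitting time $\tau$ of $S_E$ has the same law under both policies. Hence
$$\rho(E)\le\nu_\pi(S_E)\le\mathbb E\gamma^\tau\le\frac{\sigma_{\pi'}(E)}{1-\gamma}\le c'u,\qquad c'=\frac c{1-\gamma}.\tag{7}$$
Next, since $\|x\|_2\le1$, some unit vector $w$ has $\mathbb E_{\sigma_\pi}(w^\top x)^2\le1/d$. Markov's inequality gives $1/2\le c\sqrt{2/d}$, so $d\le8c^2$.

*The event.* Let $L=\log(3/\delta)$ and $Z_v=\min\{\|\Theta_v\|_2^{-2},\sqrt m\}$. We have $\mathbb EZ_v\le d/(d-2)\le3$. By Hoeffding's inequality, the average $\bar Z$ exceeds $3+\sqrt L$ with probability at most $e^{-2L}$.

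The VC inequality [12, Section 3] says that, with probability at least $1-e^{-L}$, the empirical measure of $m$ independent samples is within $\mathcal O(\sqrt{(V+L)/m})$ of their law on every set of a class of VC dimension $V$. Intersections of two half-spaces have $V=\mathcal O(d)$ [13]. Apply this to $\Theta_1,\dots,\Theta_m$. The kernels
$$\mathsf k(x,x')=x^\top x'\,\mu\{w:w^\top x>0,\ w^\top x'>0\},\qquad\mathsf k_m(x,x')=\phi_\Theta(x)^\top\phi_\Theta(x')$$
then satisfy $\sup|\mathsf k-\mathsf k_m|\le\alpha=\mathcal O(\sqrt{L/m})$. The two events hold together with probability at least $1-\delta$.

*The pointwise bound and part 1.* Let $t_v=\|\theta_v-\Theta_v\|_2$. For a given $x$, let $I$ be the set of neurons whose activation indicators differ under $\theta$ and $\Theta$. Each $v\in I$ satisfies $|\Theta_v^\top x|\le t_v$. Both terms in
$$\phi_\theta^\top\omega-f_0=\phi_\theta^\top(\omega-\Theta)+(\phi_\theta-\phi_\Theta)^\top\Theta$$
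are therefore at most $\Upsilon$ in absolute value. Similarly,
$$|\phi_\theta^\top\omega-\ell_\omega|\le m^{-1/2}\sum_{v\in I}\big(t_v+\|\omega_v-\Theta_v\|_2\big)\le2\Upsilon\sqrt{|I|/m}.$$
By (7),
$$\rho(v\in I)\le\min\{1,c't_v/\|\Theta_v\|_2\}\le c't_v\sqrt{Z_v}+Z_v/\sqrt m.$$
Summing and using Cauchy–Schwarz gives
$$\mathbb E_\rho|I|/m\le\big(c'\Upsilon\sqrt{\bar Z}+\bar Z\big)/\sqrt m=\mathcal O\big(\Upsilon\sqrt{L/m}\big).$$
This proves part 1.

*Part 2.* Let $\omega$ minimize $\|Q-\ell_\omega\|_\rho$ over $\mathcal D$, and put $z=Q-\ell_\omega$. Write $\mathsf k[z]=\iint z(x)z(x')\mathsf k(x,x')\,d\rho\,d\rho$, and define $\mathsf k_m[z]$ likewise. First-order optimality gives
$$\langle z,\ell_\omega-f_0\rangle_\rho=\max_{\|u\|_2\le\Upsilon}\langle z,\phi_\Theta^\top u\rangle_\rho=\Upsilon\sqrt{\mathsf k_m[z]}.$$
The integral representation of $Q$ and Cauchy–Schwarz give $\langle z,Q-f_0\rangle_\rho\le\Upsilon\sqrt{\mathsf k[z]}$. Subtracting,
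$$\|z\|_\rho^2\le\Upsilon\sqrt{|\mathsf k[z]-\mathsf k_m[z]|}\le\Upsilon\sqrt\alpha\,\|z\|_\rho.$$
Thus $\|z\|_\rho\le\Upsilon\sqrt\alpha\le\kappa$. ∎

### 3.7 Proof of Lemma 5

As in [2], we treat the two calls to Fit together. The identity $\phi_w^\top w=f_w$ removes any need to compare true and linearized gradients. This use of homogeneity follows [14, 15, 16].

For the critic, let $g=Q_k$ and take $w^*$ from Lemma 4(2). For the actor, let $g=g_k$ and $w^*=((k-1)\theta_k+\omega_k)/k$. Write $M=\bar\gamma\mathcal P^{\pi_k}$. In both cases $w^*\in\mathcal D$, and
$$g=z+Mg,\qquad\|g-\ell_{w^*}\|_\rho\le\kappa,\qquad|D_t|\le3B,\qquad\|Mu\|_\rho\le\sqrt\gamma\,\|u\|_\rho.$$
For the actor the last inequality is trivial. For the critic it follows from Jensen's inequality, because (1) gives $\gamma\,\mathbb Eu(x')^2\le\|u\|_{\sigma_k}^2$.

Let $u_t=f_{w_t}-g$ and $a=1-\sqrt\gamma$. Given the past, $\mathbb E[D_t\mid x]=u_t-Mu_t$. Moreover,
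$$\phi_{w_t}^\top(w_t-w^*)=u_t+(g-\phi_{w_t}^\top w^*),$$
and the term in parentheses has norm at most $2\kappa$ by Lemma 4(1). Therefore, still given the past,
$$\mathbb E\big[D_t\,\phi_{w_t}^\top(w_t-w^*)\big]\ge a\|u_t\|_\rho^2-4\kappa\|u_t\|_\rho\ge\frac a2\|u_t\|_\rho^2-\frac{8\kappa^2}a.$$
Projection onto $\mathcal D$ is nonexpansive, so
$$\mathbb E\|w_{t+1}-w^*\|_2^2\le\mathbb E\|w_t-w^*\|_2^2-a\eta_{\rm TD}\mathbb E\|u_t\|_\rho^2+\frac{16\eta_{\rm TD}\kappa^2}a+9\eta_{\rm TD}^2B^2.$$
Summing over $t$ gives
$$\frac1{K_{\rm TD}}\sum_t\mathbb E\|u_t\|_\rho^2\le\frac{\Upsilon^2}{a\eta_{\rm TD}K_{\rm TD}}+\frac{16\kappa^2}{a^2}+\frac{9\eta_{\rm TD}B^2}a=\mathcal O\big(\kappa^2+B^2K_{\rm TD}^{-1/2}\big).$$
Since $\ell_w$ is linear in $w$, Lemma 4(1) shows that the network at the averaged parameter is within $2\kappa$ of the average of the $f_{w_t}$. Jensen's inequality completes the proof. ∎
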